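\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}

\title{\bf Completely mixed linear games beyond value zero, and sharp irreducibility bounds for $Z$-transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gowda proved that a $Z$-transformation with value zero on a self-dual cone is completely mixed exactly when it is space-irreducible. We extend this theorem and make it quantitative. On any proper cone, we characterize the completely mixed property of an arbitrary linear transformation with value zero. We also find the exact threshold up to which a space-irreducible $Z$-transformation with negative value is completely mixed for every normalization of the strategies. Our main result concerns a symmetric cone of rank $r$ with $s$ simple factors. Let $L$ be a $Z$-transformation with value zero and norm at most one, at distance $\delta$ from the space-reducible transformations. Then its distance $m$ from the games that are not completely mixed satisfies
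$$a\,\delta^{\,2r-s-1}\leq m\leq \sqrt{3\delta},$$
where $a>0$ depends only on $r$. The same lower bound holds for the eigenvalues of the optimal strategies, and space-irreducibility implies the completely mixed property for all values $v\geq -a\,\delta^{\,2r-s-1}$. All these exponents are optimal on every symmetric cone of rank at least two.
\end{abstract}

\noindent{\bf Key Words:} Linear game, completely mixed game, $Z$-transformation, space-irreducibility, proper cone, Euclidean Jordan algebra

\section{Introduction}

Completely mixed matrix games were characterized by Kaplansky \cite{kaplansky}, and Raghavan \cite{raghavan} showed that every $Z$-matrix with positive value gives such a game. Gowda and Ravindran \cite{gowda-ravindran} carried these results over to self-dual cones, and Orlitzky \cite{orlitzky} developed linear games on proper cones. The starting point of the present paper is Gowda's theorem \cite{gowda} on $Z$-transformations with value zero.

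We first fix the setting. Let $K$ be a proper cone, with interior $K^\circ$ and dual $K^*$, in a real inner product space $\V$ of finite dimension at least two. Choose $e\in K^\circ$, $f\in (K^*)^\circ$, and a linear transformation $L$ on $\V$. In the game $(L,e,f)$, player I picks a strategy $x\in K$ with $\langle x,f\rangle=1$, player II picks a strategy $y\in K^*$ with $\langle y,e\rangle=1$, and II pays I the amount $\langle Lx,y\rangle$. By the min-max theorem, the game has a value and an optimal pair of strategies. A pair $(x,y)$ of strategies is optimal, and $v$ is the value, precisely when
\begin{equation}\label{optimal}
Lx-ve\in K\quad\mbox{and}\quad vf-L^Ty\in K^*.
\end{equation}
The game is {\it completely mixed} if all its optimal pairs lie in $K^\circ\times (K^*)^\circ$. The games of \cite{gowda,gowda-ravindran} are those with $K=K^*$ and $e=f$.

We call $L$ a {\it $Z$-transformation} if $\langle Lx,y\rangle\leq 0$ for all orthogonal $x\in K$ and $y\in K^*$, and {\it Lyapunov-like} if both $L$ and $-L$ are $Z$-transformations. Following \cite{gowda}, $L$ is {\it space-irreducible} if $\{0\}$ and $K$ are the only faces of $K$ whose spans are invariant under $L$. This notion is equivalent to an earlier one of Elsner \cite{elsner}. The known results are as follows.

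\begin{theorem}\label{known}
Suppose $K=K^*$, $e=f$, and $L$ is a $Z$-transformation with value $v$.
\begin{itemize}
\item[$(1)$] {\rm \cite{gowda-ravindran}} If $v>0$, the game is completely mixed.
\item[$(2)$] {\rm (\cite{gowda}, Theorem 3.3)} If $v=0$, the game is completely mixed if and only if $L$ is space-irreducible.
\end{itemize}
\end{theorem}

Irreducibility alone cannot settle the case $v<0$. Indeed, subtracting a large constant from all pay-offs turns any linear game into one given by a space-irreducible $Z$-transformation, and it does not change the optimal strategies. This suggests the question:
\begin{center}
{\it How far beyond value zero, and beyond $Z$-transformations,\\ does irreducibility force a game to be completely mixed?}
\end{center}

In Section 3 we work on an arbitrary proper cone and prove the following.
\begin{itemize}
\item {\it A linear transformation $L$ with value zero is completely mixed if and only if it is space-irreducible and $p(L)\pm L$ map $K$ into itself for some real polynomial $p$. Every $Z$-transformation satisfies the latter condition} (Theorem \ref{zero}).
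\item {\it A space-irreducible $Z$-transformation $L$, of any value, is completely mixed for all $e$ and $f$ if and only if there is no $t<0$ such that $tx-Lx\in K$ for a nonzero boundary point $x$ of $K$} (Theorem \ref{threshold}).
\end{itemize}

Our main result is in Section 4. Let $K$ be the symmetric cone of a Euclidean Jordan algebra of rank $r$ with $s$ simple factors, let $e=f$ be the unit element, and put $\kappa:=2r-s-1$. Let $L$ be a $Z$-transformation of norm at most one, at distance $\delta>0$ from the space-reducible transformations.
\begin{itemize}
\item {\it There is a constant $a>0$, depending only on $r$, such that every linear $M$ with
$$\|M-L\|+\max\{-v(L),0\}\leq a\,\delta^{\kappa}$$
is completely mixed, and all eigenvalues of its optimal strategies are at least $a\,\delta^\kappa$} (Theorem \ref{main}).
\item {\it If $v(L)=0$, some game within distance $\sqrt{3\delta}$ of $L$ is not completely mixed. The exponents $\kappa$ and $\frac12$ are optimal in every such algebra} (Theorems \ref{upper} and \ref{sharp}).
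\end{itemize}
Thus the exponent is $n-1$ for the orthant $\R^n_+$, $2n-2$ for the cones of $n\times n$ positive semidefinite matrices, and $2$ for Lorentz cones of every dimension at least three.

Several ingredients have antecedents. Theorem \ref{zero} is a relative of the theorem of Kirkland, Qiao, and Zhan \cite{kirkland} that some polynomial in a real matrix is entrywise positive exactly when the matrix has a simple real eigenvalue with positive left and right eigenvectors. On the orthant, the negative value case of Theorem \ref{threshold} corresponds to the inverse-nonpositivity of the $N$- and $N_0$-matrices of Fan \cite{fan} and Johnson \cite{johnson}; compare also the anti-maximum principle \cite{clement}. Perturbations of completely mixed matrix games were studied by Cohen \cite{cohen}, and a stability radius for the supports of optimal strategies in matrix games is used in \cite{anagnostides}. Entrywise estimates for Perron vectors of irreducible matrices are classical, see \cite{ostrowski}. Our lower bound comes from a quantitative form of the rank-increasing argument in \cite{gowda}, Section 4.3. We know of no earlier bounds of this kind for games on nonpolyhedral symmetric cones.

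\section{Preliminaries}

We write $x\geq 0$ for $x\in K$ and $x>0$ for $x\in K^\circ$, and we denote the boundary of $K$ by $\partial K$. An element of $K^\circ$ has positive inner product with each nonzero element of $K^*$, and likewise with the two cones interchanged. A face $F$ satisfies $(F-F)\cap K=F$; it is {\it nontrivial} if $F\neq\{0\},K$. Transformations carry the operator norm, and $uw^T$ is the map $x\mapsto\langle w,x\rangle u$.

When $e$ and $f$ are fixed, we write $v(L)$ for the value and say that $L$ is completely mixed if $(L,e,f)$ is. Changing $e$ and $f$ only rescales the strategies, so the sign of $v(L)$ does not depend on them. We say that $L$ is {\it universally completely mixed} if $(L,e,f)$ is completely mixed for all $e$ and $f$.

\subsection{$Z$-transformations and positive transformations}

Let $Z(K)$ be the set of $Z$-transformations and $\pi(K)$ the set of linear maps of $K$ into itself. The set $Z(K)$ is a convex cone containing $\pm I$ and $-\pi(K)$. Let $\alpha(L)$ be the least real part of an eigenvalue of $L$.

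\begin{theorem}[\cite{schneider-vidyasagar}, Theorems 3 and 6]\label{sv}
We have $L\in Z(K)$ if and only if $\exp(-tL)\in\pi(K)$ for all $t\geq0$. In this case, $\alpha(L)$ is an eigenvalue of $L$ with an eigenvector in $K$.
\end{theorem}

For $L\in Z(K)$ we have $L^T\in Z(K^*)$, so $L^T$ has an eigenvector in $K^*$ for $\alpha(L)$. By (\ref{optimal}), $L-\alpha(L)I$ has value zero. Also,
\begin{equation}\label{inverse}
L\in Z(K),\ \alpha(L)>0\quad\Rightarrow\quad L^{-1}=\int_0^\infty \exp(-tL)\,dt\in\pi(K).
\end{equation}

\begin{proposition}[\cite{vandergraft}; \cite{berman-plemmons}, Chapter 1, Section 3]\label{pf}
Suppose $T\in\pi(K)$ maps no nontrivial face into itself. Then its spectral radius is a simple eigenvalue, for which $T$ has an eigenvector in $K^\circ$ and $T^T$ has an eigenvector in $(K^*)^\circ$.
\end{proposition}

\subsection{Completely mixed games}

The next lemma collects facts of Kaplansky type, see \cite{gowda-ravindran,kaplansky,orlitzky}. We include a proof for the form needed here.

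\begin{lemma}\label{basic}
Let $L$ be linear, $v=v(L)$, and $L_0:=L-v\,ef^T$.
\begin{itemize}
\item[$(a)$] $L$ is completely mixed if and only if $\ker L_0$ is spanned by an element of $K^\circ$ and $\ker L_0^T$ by an element of $(K^*)^\circ$. The optimal pair $(\bar x,\bar y)$ is then unique, $L\bar x=ve$, and $L^T\bar y=vf$.
\item[$(b)$] If $L$ is completely mixed, then $Lz\in\R e$ implies $z\in\R\bar x$, and $L^Tz\in\R f$ implies $z\in\R\bar y$.
\item[$(c)$] If $L$ is invertible and $L^{-1}$ or $-L^{-1}$ lies in $\pi(K)$, then $L$ is universally completely mixed. Conversely, if $L$ is universally completely mixed and $v<0$, then $L$ is invertible and $-L^{-1}\in\pi(K)$.
\item[$(d)$] The transformations that are not completely mixed form a closed set.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The optimal pairs are the pairs of strategies with $L_0x\in K$ and $-L_0^Ty\in K^*$. If there is an interior optimal pair $(\bar x,\bar y)$, then $\langle L_0x,\bar y\rangle=0=\langle \bar x,L_0^Ty\rangle$ for every optimal pair $(x,y)$. Hence
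\begin{equation}\label{equalizing}
L_0x=0=L_0^Ty\quad\mbox{for every optimal pair }(x,y).
\end{equation}
The stated kernel condition is therefore sufficient. It is necessary because a subspace of dimension at least two containing $\bar x$ contains a nonzero point of $\partial K$, and $\dim\ker L_0^T=\dim\ker L_0$.

$(b)$ If $Lz\in\R e$, then $L_0z=te$ for some $t$, and pairing with $\bar y$ gives $t=0$. The second statement is proved in the same way.

$(c)$ Let $\sigma L^{-1}\in\pi(K)$, where $\sigma=\pm1$. Invertible maps are open, so $x:=\sigma L^{-1}e\in K^\circ$ and $y:=\sigma (L^T)^{-1}f\in(K^*)^\circ$. Put $n:=\langle x,f\rangle=\langle y,e\rangle$. By (\ref{optimal}), $(x/n,y/n)$ is optimal and $v=\sigma/n$. Then $\ker L_0=\R x$ and $\ker L_0^T=\R y$, so $(a)$ applies. For the converse, $(a)$ shows that each $e\in K^\circ$ equals $-Lx$ for some $x>0$. So $L$ is onto and $-L^{-1}\in\pi(K)$.

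$(d)$ The sets of strategies and of boundary strategies are compact, and the saddle point inequalities pass to limits.
\end{proof}

\subsection{Two distances}

We measure irreducibility and the completely mixed property by
\begin{align*}
\delta(L)&:=\inf\{\|L-M\|: M\mbox{ is not space-irreducible}\},\\
m(L)&:=\min\{\|L-M\|: M\mbox{ is not completely mixed}\},
\end{align*}
where $M$ ranges over linear transformations. Both functions are positively homogeneous, $1$-Lipschitz, and at most $\|L\|$. If $P_F$ is the orthogonal projection onto $F-F$, then
\begin{equation}\label{delta}
\delta(L)=\inf\{\|(I-P_F)LP_F\|: F\mbox{ is a nontrivial face}\},
\end{equation}
because $M$ leaves $F-F$ invariant exactly when $(I-P_F)MP_F=0$. Moreover,
\begin{equation}\label{mbound}
\begin{array}{ll}
\|Lz\|\geq m(L)\|z\|&\mbox{if }z\notin K^\circ\cup-K^\circ,\\[2pt]
\|L^Tz\|\geq m(L)\|z\|&\mbox{if }z\notin (K^*)^\circ\cup-(K^*)^\circ.
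\end{array}
\end{equation}
To see the first inequality, take $\|z\|=1$. Then $L-(Lz)z^T$ annihilates $z$, so it is not completely mixed by Lemma \ref{basic}$(b)$. For the second, use $L-z(L^Tz)^T$.

\section{The completely mixed property on proper cones}

\subsection{Linear transformations with value zero}

\begin{definition}
A linear transformation $L$ is polynomially dominated if there is a real polynomial $p$ such that $p(L)+L$ and $p(L)-L$ belong to $\pi(K)$.
\end{definition}

The following result contains Theorem \ref{known}$(2)$ and identifies the part of the $Z$-property that it needs.

\begin{theorem}\label{zero}
Let $K$ be a proper cone and let $L$ be linear with $v(L)=0$. Then $L$ is completely mixed if and only if it is space-irreducible and polynomially dominated. Every $Z$-transformation is polynomially dominated.
\end{theorem}

\begin{proof}
{\it `If' part:} Let $T=p(L)$ with $T\pm L\in\pi(K)$, so that $T\in\pi(K)$. Suppose $T$ maps a face $F$ into itself. For $x\in F$, the elements $(T\pm L)x$ of $K$ have their sum in $F$. Both are therefore in $F$, and $Lx\in F-F$. Hence $F$ is trivial, and Proposition \ref{pf} applies.

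Let $\rho$ be the spectral radius of $T$, with eigenvectors $u\in K^\circ$ of $T$ and $w\in(K^*)^\circ$ of $T^T$. As $\rho$ is simple and $L$ commutes with $T$, we have $Lu=\lambda u$ and $L^Tw=\lambda' w$. Here $\lambda=\lambda'$, since $\langle u,w\rangle>0$. If $\lambda>0$, player I secures a positive pay-off with a multiple of $u$. If $\lambda<0$, player II forces a negative one with a multiple of $w$. So $\lambda=0$ and $\rho=p(0)$. It follows that $\ker L\subseteq\ker(T-\rho I)=\R u$. Thus $\ker L=\R u$ and $\ker L^T=\R w$, and Lemma \ref{basic}$(a)$ applies.

{\it `Only if' part:} We have $\ker L=\R\bar x$ and $L(\V)=\bar y^\perp$. Let $F\neq\{0\}$ be a face whose span $W$ is invariant. Since $\bar y$ is orthogonal to $L(W)$ but not to $W$, the restriction of $L$ to $W$ is singular. Hence $\bar x\in W\cap K=F$, and $F=K$.

Next, $\langle\bar x,\bar y\rangle>0$ shows that zero is an algebraically simple eigenvalue of $L$. Its spectral projection $\bar x\bar y^T/\langle\bar x,\bar y\rangle$ is a real polynomial in $L$. By compactness, for large $t$ we have $t\langle\bar y,x\rangle\langle\bar x,y\rangle\geq|\langle Lx,y\rangle|$ for all strategies $x,y$. This says that $t\,\bar x\bar y^T\pm L\in\pi(K)$.

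Finally, let $L\in Z(K)$. For large $t$, the map $R:=(L+tI)^{-1}$ is in $\pi(K)$ by (\ref{inverse}). By the Cayley--Hamilton theorem, $R$ is a polynomial in $L$, and $L=\sum_kq_kR^k$ is a polynomial in $R$. We may take $p(L)=\sum_k|q_k|R^k$.
\end{proof}

The necessity of irreducibility has a quantitative form with an absolute constant.

\begin{theorem}\label{upper}
Let $K$ be a proper cone and let $L$ be linear with $v(L)=0$. Then
$$m(L)^2\leq3\,\|L\|\,\delta(L).$$
\end{theorem}

\begin{proof}
We may assume $\|L\|=1$ and $m:=m(L)>0$. Then $m\leq1$, and $Lu=0$ for a unit vector $u$. Let $F$ be a nontrivial face with span $W$, and put $P=P_F$, $Q=I-P$, and $\eta=\|QLP\|$. We must show that $m^2\leq3\eta$. This is clear if $m\leq\eta$, so let $m>\eta$.

The subspace $W$ misses $K^\circ$, and $W^\perp$ misses $(K^*)^\circ$. For $z\in W^\perp$, (\ref{mbound}) gives
$$\|QL^Tz\|\geq\|L^Tz\|-\|PL^TQz\|\geq(m-\eta)\|z\|.$$
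On $W^\perp$, the maps $QL$ and $QL^T$ are transposes of each other, so they have the same singular values. Therefore
$$(m-\eta)\|Qu\|\leq\|QLQu\|=\|QLPu\|\leq\eta.$$
By (\ref{mbound}) again, $m\|Pu\|\leq\|LPu\|=\|LQu\|\leq\|Qu\|$, and so $m\leq m\|Pu\|+m\|Qu\|\leq2\|Qu\|$. Together these give $m(m-\eta)\leq2\eta$. Hence $m^2\leq3\eta$.
\end{proof}

\subsection{$Z$-transformations with arbitrary value}

For $L\in Z(K)$, define
$$\beta(L):=\inf\{t\in\R: Lx\leq tx\mbox{ for some }0\neq x\in\partial K\},$$
with $\inf\emptyset=\infty$. By compactness, a finite infimum is attained. So $\beta(L)>0$ means that no nonzero $x\in\partial K$ satisfies $Lx\leq0$, and this is an open condition on $L$. Note also that $\beta(L-tI)=\beta(L)-t$.

\begin{theorem}\label{threshold}
Let $K$ be a proper cone and $L\in Z(K)$.
\begin{itemize}
\item[$(a)$] $\beta(L)\geq\alpha(L)$, with strict inequality if and only if $L$ is space-irreducible.
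\item[$(b)$] All $Z$-transformations in some neighborhood of $L$ are universally completely mixed if and only if $\beta(L)>0$.
\item[$(c)$] If $L$ is space-irreducible, then it is universally completely mixed if and only if $\beta(L)\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\alpha=\alpha(L)$ and $\beta=\beta(L)$, and let $Lu=\alpha u$ with $0\neq u\geq0$.

$(a)$ If $t<\alpha$ and $Lx\leq tx$, then $x\leq0$ by (\ref{inverse}). So $\beta\geq\alpha$.

Suppose $L$ is space-irreducible. By Theorem \ref{zero}, $L-\alpha I$ is completely mixed. Hence $u>0$, $u$ spans $\ker(L-\alpha I)$, and $L^Tw=\alpha w$ for some $w\in(K^*)^\circ$. If $Lx\leq\alpha x$, pairing with $w$ gives $Lx=\alpha x$, so $x\in\R u$. Thus $\beta>\alpha$.

Suppose instead that a nontrivial face $F$ has an invariant span $W$. For $t\geq0$, $\exp(-tL)$ preserves $W\cap K=F$. By Theorem \ref{sv}, applied in $W$, there is $0\neq z\in F$ with $Lz=\mu z$, and necessarily $\mu\geq\alpha$. If $u\in\partial K$, then $\beta=\alpha$. Otherwise, $x:=u-\tau z$ is a nonzero boundary point for some $\tau>0$, and $Lx=\alpha x-\tau(\mu-\alpha)z\leq\alpha x$. Again $\beta=\alpha$.

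$(b)$ Let $\beta>0$. As this condition is open, it suffices to show that $L$ itself is universally completely mixed. If $\alpha>0$, use (\ref{inverse}) and Lemma \ref{basic}$(c)$. If $\alpha=0$, then $v(L)=0$, and we use $(a)$ and Theorem \ref{zero}.

Now let $\alpha<0$. Then $Lu\leq0$, so $u>0$. Suppose $Lz\leq0$ and $z\notin K$. For some $t>0$, the point $x:=z+tu$ lies in $\partial K$, and $-Lx\geq-t\alpha u>0$. In particular $x\neq0$, contradicting $\beta>0$. Thus $Lz\leq0$ implies $z\geq0$. As $K$ is pointed, $L$ is injective, and we have proved that
\begin{equation}\label{anti}
\alpha(L)<0<\beta(L)\quad\Rightarrow\quad -L^{-1}\in\pi(K).
\end{equation}
Lemma \ref{basic}$(c)$ completes this direction.

Conversely, let $Lx\leq0$ with $0\neq x\in\partial K$. For $\varepsilon>0$, the map $M:=L-\varepsilon\,ef^T$ is in $Z(K)$, and $e':=-Mx>0$. By Lemma \ref{basic}$(b)$, no game $(M,e',f')$ is completely mixed.

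$(c)$ The case $\beta>0$ is covered by $(b)$. Let $\beta=0$, so that $\alpha<0$ and $u>0$. For $0<t<-\alpha$, (\ref{anti}) gives $R_t:=-(L+tI)^{-1}\in\pi(K)$. The vectors $R_tu=u/(-\alpha-t)$ stay bounded as $t\downarrow0$. Since $u>0$ and order intervals are bounded, the maps $R_t$ stay bounded as well. A limit point $R\in\pi(K)$ satisfies $LR=-I$, and Lemma \ref{basic}$(c)$ applies.

Finally, let $\beta<0$, and take $0\neq x\in\partial K$ with $Lx\leq\beta x$. Since $L^Tw=\alpha w$ with $\alpha<0$ and $w\in(K^*)^\circ$, the value is negative. If $L$ were universally completely mixed, then $R:=-L^{-1}\in\pi(K)$, and so $|\beta|Rx\leq x$. The nontrivial face $\{z:0\leq z\leq\tau x\mbox{ for some }\tau>0\}$ would be invariant under $R$. Its span would be invariant under $L=-R^{-1}$, a contradiction.
\end{proof}

\noindent{\bf Remarks.} For a space-irreducible $L\in Z(K)$, the map $L-tI$ is thus universally completely mixed exactly when $t\leq\beta(L)$. Theorem \ref{known} covers the range $t\leq\alpha(L)$, which is always strictly smaller. When $K=K^*$, the proof shows that $(b)$ and $(c)$ remain true if only games with $e=f$ are admitted. For a $Z$-matrix, $\beta$ is the least value of $\alpha$ over the proper principal submatrices. Proposition \ref{compression} below gives a counterpart on symmetric cones.

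\section{Sharp results on symmetric cones in Euclidean Jordan algebras}

In this section, except in Example \ref{power}, $\V$ is a Euclidean Jordan algebra of rank $r\geq2$ that is a direct sum of $s$ simple algebras. It carries the inner product $\tr(x\circ y)$, $K$ is its cone of squares, and $e=f$ is its unit. The strategies of both players are the elements of $K$ with trace one. We put
$$\kappa:=2r-s-1.$$

We use the following standard facts, see \cite{faraut-koranyi} and \cite{gowda}, Section 4. The spectral theorem gives $\|e\|=\sqrt r$, $-\|z\|e\leq z\leq\|z\|e$ for all $z$, and $\|x\|\leq\tr x$ for $x\geq0$. In particular,
\begin{equation}\label{lipschitz}
|v(M)-v(L)|\leq\|M-L\|.
\end{equation}
An idempotent $c$ gives the orthogonal decomposition $\V=\V(c,1)\oplus\V(c,\frac12)\oplus\V(e-c,1)$, where $\V(c,\lambda)=\{x:c\circ x=\lambda x\}$. The space $\V(c,1)$ is a subalgebra with unit $c$. The faces of $K$ are the cones $K\cap\V(c,1)=K\cap(e-c)^\perp$, and such a face spans $\V(c,1)$. The quadratic representations $P_z$ are self-adjoint and belong to $\pi(K)$, and $P_c$ is the orthogonal projection onto $\V(c,1)$. We write
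$$\delta_c(L):=\|(I-P_c)LP_c\|.$$
By (\ref{delta}), $\delta(L)$ is the minimum of $\delta_c(L)$ over the compact set of idempotents $c\neq0,e$.

\subsection{Quantitative irreducibility of a positive transformation}

The first lemma raises the rank of an idempotent by one. The cost is $\delta$ if the step enters a new simple factor, and $\delta^2$ otherwise. The square root estimate behind the second case is familiar from error bounds for semidefinite systems \cite{sturm}.

\begin{lemma}\label{step}
Let $T\in\pi(K)$ with $\|T\|\leq1$ and $\delta:=\delta(T)>0$, and let $c\neq0,e$ be an idempotent. There is a primitive idempotent $p$, orthogonal to $c$, such that
$$(I+T)c\geq\frac{\delta^{\,j}}{72\sqrt r}\,(c+p).$$
Here $j=1$ if $c$ has zero component in the simple factor containing $p$, and $j=2$ otherwise.
\end{lemma}

\begin{proof}
Let $\hat c$ be the sum of the units of the simple factors in which $c$ has a nonzero component. Put $d':=\hat c-c$ and $d'':=e-\hat c$. We write $g=g_1+g_{1/2}+g'+g''$ according to the orthogonal decomposition
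$$\V=\V(c,1)\oplus\V(c,\tfrac12)\oplus\V(d',1)\oplus\V(d'',1).$$
Let $g\geq0$. Then $g_1,g',g''\geq0$. Since $\V(c,\frac12)\subseteq\V(\hat c,1)$, we have
$$P_{tc+d'}\,g=t^2g_1+t\,g_{1/2}+g'\geq0\qquad(t\in\R).$$
The elements corresponding to $t$ and $-t$ have a nonnegative inner product, so $t^2\|g_{1/2}\|^2\leq t^4\|g_1\|^2+\|g'\|^2$. Optimizing over $t$ gives the first inequality below. Taking $t=2$ in the display and adding $g''$ gives the second:
\begin{equation}\label{peirce}
\|g_{1/2}\|^2\leq2\|g_1\|\,\|g'\|,\qquad g'+g''\leq2g+2g_1.
\end{equation}

Choose a unit vector $z\in\V(c,1)$ with $\|(I-P_c)Tz\|\geq\delta$. Its positive and negative parts satisfy $0\leq z_\pm\leq c$ and $\|z_\pm\|\leq1$. One of the two elements $g=Tz_\pm$ therefore satisfies
$$0\leq g\leq Tc,\qquad\|g\|\leq1,\qquad\|(I-P_c)g\|\geq\delta/2.$$
By (\ref{peirce}),
$$\delta^2/4\leq\|g_{1/2}\|^2+\|g'\|^2+\|g''\|^2\leq3\|g'\|+\|g''\|^2.$$
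So $\|g'\|\geq\delta^2/24$ or $\|g''\|\geq\delta/24$. The largest eigenvalue of an element of $K$ is at least its norm divided by $\sqrt r$. Hence there is a primitive idempotent $p$, lying in $\V(d',1)$ (with $j=2$) or in $\V(d'',1)$ (with $j=1$), such that
$$g'+g''\geq\frac{\delta^{\,j}}{24\sqrt r}\,p.$$
As $g_1\leq c$, (\ref{peirce}) also gives $c+g'+g''\leq3c+2Tc\leq3(I+T)c$. The lemma follows, since $\delta\leq1$.
\end{proof}

Gowda (\cite{gowda}, Section 4.3) showed that $(I+T)^{r-1}x>0$ whenever $T\in\pi(K)$ is irreducible and $0\neq x\geq0$. We obtain the following estimate.

\begin{proposition}\label{positive}
If $T\in\pi(K)$, $\|T\|\leq1$, and $x\geq0$, then
$$(I+T)^{r-1}x\geq\frac{\delta(T)^\kappa\,\tr x}{r\,(72\sqrt r)^{r-1}}\;e.$$
\end{proposition}

\begin{proof}
We may assume $\delta(T)>0$. There is a primitive idempotent $c$ with $x\geq(\tr x/r)\,c$. Starting from $c$, apply Lemma \ref{step} $r-1$ times. The last idempotent has rank $r$, so it equals $e$. Exactly $s-1$ of the steps enter a new simple factor. The total exponent is therefore $(s-1)+2(r-s)=\kappa$.
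\end{proof}

\subsection{Stability of the completely mixed property}

A $Z$-transformation need not have the form $tI-T$ with $T\in\pi(K)$, so we pass to resolvents. Define two constants, depending only on $r$, by
$$\gamma:=r^{-1}\big(144\cdot32^2\sqrt r\big)^{-(r-1)},\qquad a:=\frac{\gamma}{3\sqrt r}.$$

\begin{lemma}\label{harnack}
Let $L\in Z(K)$, $\|L\|\leq1$, and $\delta:=\delta(L)$. If a strategy $x$ satisfies $Lx\geq-2a\delta^\kappa e$ or $L^Tx\geq-2a\delta^\kappa e$, then $x\geq a\delta^\kappa e$.
\end{lemma}

\begin{proof}
By (\ref{inverse}), the maps $T:=(L+3I)^{-1}$ and $R:=(L+2I)^{-1}$ are in $\pi(K)$. They satisfy $\|T\|\leq\frac12$, $\|T^{-1}\|\leq4$, and $\|R\|\leq1$.

We claim that $\delta(T)\geq\delta/32$. This is clear if $\delta(T)>\frac18$. Otherwise, take a space-reducible $T'$ with $\|T-T'\|=\delta(T)\leq\frac18$. Then $T'$ is invertible and $\|(T')^{-1}\|\leq8$. The map $(T')^{-1}-3I$ is space-reducible, and its distance from $L$ is $\|(T')^{-1}-T^{-1}\|\leq32\,\delta(T)$. This proves the claim.

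Let $S:=I+R=\sum_{k\geq0}T^k$. Comparing coefficients shows that $S-2^{-(r-1)}(I+T)^{r-1}\in\pi(K)$. Since $\kappa\leq2(r-1)$, Proposition \ref{positive} gives $\langle Sx,y\rangle\geq\gamma\delta^\kappa$ for all strategies $x,y$. Thus every strategy $x$ satisfies both
$$Sx\geq\gamma\delta^\kappa e\quad\mbox{and}\quad S^Tx\geq\gamma\delta^\kappa e.$$

Now suppose $Lx\geq-\varepsilon e$, where $\varepsilon=2a\delta^\kappa$. Applying $R$ to $(L+2I)x\geq2x-\varepsilon e$ gives $x\geq2Rx-\varepsilon\sqrt r\,e$. Hence
$$3x\geq2Sx-\varepsilon\sqrt r\,e\geq\tfrac43\gamma\delta^\kappa e\geq3a\delta^\kappa e.$$
If instead $L^Tx\geq-\varepsilon e$, use $R^T$ and $S^T$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $L\in Z(K)$ be space-irreducible with $\|L\|\leq1$, and put $\delta:=\delta(L)>0$. Every linear transformation $M$ with
$$\|M-L\|+\max\{-v(L),0\}\leq a\,\delta^{\,2r-s-1}$$
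is completely mixed, and its optimal strategies satisfy $\bar x,\bar y\geq a\,\delta^{\,2r-s-1}e$. In particular:
\begin{itemize}
\item[$(a)$] $L$ is completely mixed whenever $v(L)\geq-a\,\delta^{\,2r-s-1}$.
\item[$(b)$] If $v(L)=0$, then $a\,\delta^{\,2r-s-1}\leq m(L)\leq\sqrt{3\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\eta:=\|M-L\|$, and let $x$ be any optimal strategy of player I for $M$. By (\ref{optimal}) and (\ref{lipschitz}),
$$Lx\geq Mx-\eta e\geq(v(L)-2\eta)e\geq-2a\delta^\kappa e.$$
Lemma \ref{harnack} gives $x\geq a\delta^\kappa e>0$. On a self-dual cone, a game in which all optimal strategies of player I are interior is completely mixed (\cite{gowda-ravindran}; see \cite{gowda}, Theorem 1.1(5)). So $M$ is completely mixed, and $M^T\bar y=v(M)e$. The same computation now gives $L^T\bar y\geq-2a\delta^\kappa e$, and hence $\bar y\geq a\delta^\kappa e$.

Item $(a)$ is the case $M=L$. The lower bound in $(b)$ is immediate, and the upper bound is Theorem \ref{upper}.
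\end{proof}

We also get an explicit range of negative values that works for all normalizations at once.

\begin{corollary}\label{gap}
If $L$ is as in Theorem \ref{main} and $v(L)=0$, then $L-tI$ is universally completely mixed for all $t\leq2a^2\delta^{2\kappa}$.
\end{corollary}

\begin{proof}
Suppose $\beta:=\beta(L)$ is finite, and take a boundary strategy $x$ with $g:=\beta x-Lx\geq0$. Since $L^T\bar y=0$, we have $\beta\langle x,\bar y\rangle=\langle g,\bar y\rangle\geq a\delta^\kappa\tr g$. As $0<\langle x,\bar y\rangle\leq1$, this gives $\beta\geq a\delta^\kappa\tr g\geq0$. Then $Lx\geq-g\geq-(\tr g)e$, and Lemma \ref{harnack} forces $\tr g>2a\delta^\kappa$. So $\beta\geq2a^2\delta^{2\kappa}$, and Theorem \ref{threshold}$(c)$ applies.
\end{proof}

\subsection{Optimality of the exponents}

\begin{theorem}\label{sharp}
For every Euclidean Jordan algebra of rank $r\geq2$, there are constants $C_1,C_2>0$ and, for all small $\theta>0$, $Z$-transformations $L_\theta,M_\theta,N_\theta$ of norm at most one with the following properties.
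\begin{itemize}
\item[$(a)$] $v(L_\theta)=0$ and $\delta(L_\theta)\geq C_1\theta$, while $m(L_\theta)$ and the least eigenvalue of player II's optimal strategy are at most $C_2\theta^\kappa$.
\item[$(b)$] $\delta(M_\theta)\geq C_1\theta$ and $v(M_\theta)\geq-C_2\theta^\kappa$, but $M_\theta$ is not completely mixed.
\item[$(c)$] $v(N_\theta)=0$, $\delta(N_\theta)\leq C_2\theta^2$, and $m(N_\theta)\geq C_1\theta$.
\end{itemize}
Hence, in Theorem \ref{main}, no occurrence of the exponent $2r-s-1$ can be lowered and the exponent $\frac12$ cannot be raised, even with constants depending on the algebra.
\end{theorem}

\begin{proof}
By homogeneity, it suffices to construct families of bounded norm.

{\it Step 1: A transformation that moves slowly along a Jordan frame.}
Take a Jordan frame $e_1,\ldots,e_r$ in which the members of each simple factor are consecutive. Let $\V=\bigoplus_{i\leq j}\V_{ij}$ be its Peirce decomposition, with $\V_{ii}=\R e_i$. Call an index $i<r$ {\it inner} if $e_i$ and $e_{i+1}$ lie in the same factor, and {\it outer} otherwise. There are $r-s$ inner and $s-1$ outer indices.

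For inner $i$, the space $\V_{i,i+1}$ is nonzero and contains an element $b_i$ with $b_i^2=e_i+e_{i+1}$ (\cite{faraut-koranyi}, Chapter IV). Define
$$Bx:=\sum_{i\ \mathrm{inner}}b_i\circ x+\sum_{i\ \mathrm{outer}}\big(\langle e_i,x\rangle e_{i+1}+\langle e_{i+1},x\rangle e_i\big).$$
The first sum is Lyapunov-like and the second is in $\pi(K)$. So $-B\in Z(K)$. Also, $B=B^T$.

Put $h_1=0$, and let $h_{i+1}-h_i$ be $2$ for inner $i$ and $1$ for outer $i$. Then $h_r=\kappa$. Give $\V_{ij}$ the degree $(h_i+h_j)/2$. By the Peirce multiplication rules, multiplication by $b_i$ acts as follows. It sends $\V_{ii}$ and $\V_{i+1,i+1}$ into $\V_{i,i+1}$, and it sends $\V_{i,i+1}$ into $\V_{ii}+\V_{i+1,i+1}$. For $k\neq i,i+1$, it sends $\V_{ik}$ and $\V_{i+1,k}$ into each other. It annihilates the remaining Peirce spaces. Consequently, every term of $B$ raises degrees by at most one, and
\begin{equation}\label{slow}
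\langle B^ke_1,e_r\rangle=0\qquad(0\leq k<\kappa).
\end{equation}

{\it Step 2: There is $\mu>0$ such that}
\begin{equation}\label{mu}
\delta_c(B)+\langle c,e_1\rangle\geq\mu\quad\mbox{\it for all idempotents }c\neq0,e.
\end{equation}
By compactness, we need only show that the left side never vanishes. Suppose it vanishes at $c$. Then $\V(c,1)$ is invariant under $B$, and $e_1\in U:=\V(e-c,1)$. For $z\in U\cap K$ and $t\geq0$, the element $\exp(tB)z$ lies in $K$, and
$$\langle\exp(tB)z,c\rangle=\langle z,\exp(tB)c\rangle=0.$$
So $\exp(tB)z\in U$. Differentiating at $t=0$ shows that $B(U)\subseteq U$.

Assume $e_1,\ldots,e_j\in U$, where $j<r$. As $U$ is the span of a face, it contains $\V(e_1+\cdots+e_j,1)$. Modulo the latter space, $Be_j$ equals $b_j/2$ if $j$ is inner and $e_{j+1}$ if $j$ is outer. Since $U$ is a subalgebra and $b_j^2=e_j+e_{j+1}$, we get $e_{j+1}\in U$ in both cases. By induction $e\in U$, so $c=0$. This contradiction proves (\ref{mu}).

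{\it Step 3: Proof of $(a)$ and $(b)$.}
For small $\theta$, the vectors $w:=(I-\theta B)^{-1}e_1$ and $u:=(I-\theta B)^{-1}e$ are in $K$ by (\ref{inverse}), and $\tau:=1/\langle w,e\rangle=1/\langle u,e_1\rangle$ lies in $[\frac12,2]$. Put
$$L_\theta:=I-\theta B-\tau\,e\,e_1^T\in Z(K).$$
Then $L_\theta u=0=L_\theta^Tw$, so $v(L_\theta)=0$.

Let $c\neq0,e$ be an idempotent and $\eta:=\delta_c(L_\theta)$. Since $\langle Bc,e-c\rangle\geq0$,
$$r\eta\geq-\langle L_\theta c,e-c\rangle\geq\tau\langle c,e_1\rangle\tr(e-c)\geq\tfrac12\langle c,e_1\rangle.$$
A unit vector $z\in\V(c,1)$ satisfies $-c\leq z\leq c$, so $|\langle z,e_1\rangle|\leq\langle c,e_1\rangle\leq2r\eta$. It follows that
$$\theta\,\delta_c(B)\leq\eta+\delta_c(\tau\,e\,e_1^T)\leq(1+4r^{3/2})\eta.$$
With (\ref{mu}), these bounds give $\theta\mu\leq(1+2r+4r^{3/2})\eta$ for $\theta\leq1$. Thus $\delta(L_\theta)$ is at least a fixed positive multiple of $\theta$. In particular, $L_\theta$ is completely mixed, and player II's optimal strategy is $\tau w$.

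Let $\lambda$ be the least eigenvalue of $w$, with a corresponding primitive idempotent $p$. By (\ref{slow}),
$$0\leq\lambda\leq\langle w,e_r\rangle=\sum_{k\geq\kappa}\theta^k\langle B^ke_1,e_r\rangle=O(\theta^\kappa).$$
The normalization $y$ of $w-\lambda p$ is a boundary strategy, and $\varepsilon:=\|L_\theta^Ty\|=O(\theta^\kappa)$. By (\ref{mbound}), $m(L_\theta)=O(\theta^\kappa)$. This proves $(a)$.

Next, $g:=L_\theta^Ty+\varepsilon e\geq0$, so $M_\theta:=L_\theta-e\,g^T\in Z(K)$. As $M_\theta^Ty=-\varepsilon e$, Lemma \ref{basic}$(b)$ shows that $M_\theta$ is not completely mixed. Since $\|M_\theta-L_\theta\|=O(\theta^\kappa)$, and $v$ and $\delta$ are $1$-Lipschitz, $(b)$ follows when $\kappa>1$. If $\kappa=1$, then $\V=\R^2$, and we take $M_\theta=-\theta\,ee^T$ instead. It has $\delta=\theta$ and $v=-\theta$, and all its strategies are optimal.

{\it Step 4: Proof of $(c)$.}
The vectors $c:=e_1$ and $d:=(e-c)/\sqrt{r-1}$ are orthonormal. Write $x_1=\langle x,c\rangle$, $x_2=\langle x,d\rangle$, and $Ex=x_1c+x_2d$. For $0<\theta<1$, define $N=N_\theta$ by
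$$Nx:=(\theta x_1-x_2)(c-\theta d)+(x-Ex).$$
Then
$$(I-N)x=\big((1-\theta)x_1+x_2\big)c+\big(\theta^2x_1+(1-\theta)x_2\big)d,$$
so $I-N\in\pi(K)$ and $N\in Z(K)$. Also, $N^Tx=(x_1-\theta x_2)(\theta c-d)+(x-Ex)$. The kernels of $N$ and $N^T$ are spanned by the interior points $c+\theta d$ and $\theta c+d$. Hence $N$ has value zero and is completely mixed. From $Nc=\theta c-\theta^2d$ we get $\delta(N)\leq\theta^2$.

Let $M$ be a nearest transformation to $N$ that is not completely mixed. It is a limit of completely mixed ones, so it has an optimal pair with $Mx=M^Ty=v(M)e$. If this pair is interior, all optimal pairs satisfy the same equations, by (\ref{equalizing}). In either case, some boundary strategy $z$ satisfies $Mz=v(M)e$ or $M^Tz=v(M)e$. By (\ref{lipschitz}), $\|Nz\|$ or $\|N^Tz\|$ is at most $\varepsilon:=(1+\sqrt r)\,m(N)$. Therefore $\|z-Ez\|\leq\varepsilon$, and one of $|\theta z_1-z_2|$ and $|z_1-\theta z_2|$ is at most $\varepsilon$. As $z_1,z_2\geq0$, either alternative implies
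$$\theta\max\{z_1,z_2\}\leq\min\{z_1,z_2\}+\varepsilon.$$
Since $z\geq Ez-\varepsilon e$ and $z$ is not interior, $\min\{z_1,z_2\}\leq\sqrt r\,\varepsilon$. Since $z_1+\sqrt{r-1}\,z_2=1$, we have $\max\{z_1,z_2\}\geq1/(1+\sqrt r)$. We conclude that $\theta\leq(1+\sqrt r)^3m(N)$.
\end{proof}

The next example shows that on general self-dual cones, no exponent depending only on the dimension can take the place of $\kappa$.

\begin{example}\label{power}
Fix an integer $k\geq2$, and put $\sigma=1/k$ and $\nu=\sqrt{\sigma^\sigma(1-\sigma)^{1-\sigma}}$. The power cone
$$K_0:=\{\xi\in\R^3:\ \xi_1,\xi_2\geq0,\ \xi_1^\sigma\xi_2^{1-\sigma}\geq\nu|\xi_3|\}$$
is self-dual by the weighted arithmetic-geometric mean inequality, and its nontrivial faces are rays. Let $K=K_0\times\R_+$, with any fixed $e=f$, and let $h(\xi)=\xi_1+\xi_2$. Put $p=(0,1,0)$, and let $q\in K_0$ be the multiple of $((\nu\theta)^k,1,\theta)$ with $h(q)=1$. Consider $L=I-T\in Z(K)$, where
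$$T(\xi,t):=\tfrac12\big(h(\xi)p+tq,\ h(\xi)+t\big).$$
The vector $u=(\frac12(p+q),1)$ is in $\ker L$, and $(1,1,0,1)$ is in $\ker L^T$. So $v(L)=0$. Replacing the first coordinate of $u$ by zero changes $u$ by $O(\theta^k)$ and gives a vector outside $K^\circ\cup-K^\circ$. By (\ref{mbound}), $m(L)=O(\theta^k)$.

On the other hand, $\delta(L)=\delta(T)$ is at least a fixed positive multiple of $\theta$. For the nontrivial faces $F\times\{0\}$ and $\{0\}\times\R_+$, the norm in (\ref{delta}) is bounded away from zero. Every other nontrivial face is a ray times $\R_+$. Since the angle between $p$ and $q$ is of order $\theta$, one of them has distance at least of order $\theta$ from the span of that ray. Evaluating $T$ on the ray and at $(0,1)$ gives the bound.
\end{example}

\subsection{The threshold in terms of principal subtransformations}

We end by expressing the condition in Theorem \ref{threshold}$(b)$ through compressions of $L$ to faces.

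\begin{proposition}\label{compression}
Let $K$ be a symmetric cone and $L\in Z(K)$. Then $\beta(L)>0$ if and only if, for every idempotent $c\neq0,e$, there is a projection $\Pi\in\pi(K)$ onto $\V(c,1)$ such that $\alpha\big(\Pi L|_{\V(c,1)}\big)>0$.
\end{proposition}

\begin{proof}
Let $F=K\cap\V(c,1)$, which is self-dual in its span, and let $\Pi\in\pi(K)$ be a projection onto $\V(c,1)$. If $x,y\in F$ are orthogonal, then so are $x$ and $\Pi^Ty\in K$. Hence $\Pi L|_{\V(c,1)}\in Z(F)$.

Suppose the stated projections exist, and let $0\neq x\in\partial K$ with $Lx\leq0$. Then $x$ lies in a nontrivial face $F$, and $\Pi Lx\in-F$. By (\ref{inverse}), $x\in-F$, which is impossible. So $\beta(L)>0$.

Conversely, let $\beta(L)>0$ and fix $c\neq0,e$. The compact convex set $\{Lx:x\in F,\ \tr x=1\}$ misses $-K$. By separation and a small perturbation, there is $y>0$ with $\langle Lx,y\rangle>0$ for all $0\neq x\in F$. The map $G:=P_{y^{1/2}}$ is a self-adjoint automorphism of $K$ with $Ge=y$. Write $G(F)=K\cap\V(c',1)$, and put $\Pi:=G^{-1}P_{c'}G$. This is a projection onto $\V(c,1)$ belonging to $\pi(K)$. The vector $y-\Pi^Ty=G(e-c')$ lies in $K$ and is orthogonal to $F$. By the $Z$-property,
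$$\langle\Pi Lx,y\rangle\geq\langle Lx,y\rangle>0\qquad(0\neq x\in F).$$
Applying this to the eigenvector of $\Pi L|_{\V(c,1)}$ given by Theorem \ref{sv} completes the proof.
\end{proof}

\section{Concluding remarks}

We extended the equivalence between space-irreducibility and the completely mixed property to proper cones and polynomially dominated transformations. We found the exact threshold for irreducible $Z$-transformations with negative value, and the optimal stability exponents on every symmetric cone. Some questions remain. For reducible $Z$-transformations with negative value, our only criterion for being universally completely mixed is that of Lemma \ref{basic}$(c)$. We have not tried to optimize the constant $a$, and we do not claim that the exponent $2\kappa$ in Corollary \ref{gap} is optimal. In view of Example \ref{power}, it would also be of interest to find the exponents for homogeneous cones.

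\end{document}
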